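# A Volume Law for the (1+1) Evolution Strategy on Distance Functions: Log-Concave Priors and Curved Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On functions that increase with the distance from the optimum $o$, the (1+1) Evolution Strategy with the 1/5-rule needs $\Theta(n)$ steps to halve this distance in $\mathbb R^n$. We show that this reflects a law about volumes, in which the dimension need not appear. Gauss mutations are generalized to mutations by the heat kernel of the search space, and the starting point is random.

Let $\mu$ be any non-degenerate log-concave probability measure on a separable Hilbert space, of finite or infinite dimension. Started from $\mu$, the algorithm reaches distance $\varepsilon$ in an expected number of $O(1+\ln(1/\mu(B(o,c\varepsilon))))$ steps, plus a logarithmic term for the initial mutation strength. The constants, including $c>0$, depend only on the update factor of the 1/5-rule. If $o$ is drawn from $\mu$, every comparison-based algorithm obeys a lower bound of the same form, with $2\varepsilon$ in place of $c\varepsilon$.

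We also prove a runtime bound for complete manifolds that requires only a lower bound on the Ricci curvature. On simply connected symmetric spaces of nonpositive curvature, with a suitable initial strength, the runtime is optimal among comparison-based algorithms up to a constant factor.

**Keywords:** Evolution Strategies, 1/5-Rule, Expected Runtime, Log-Concave Measures, Ricci Curvature

## 1 Introduction

A black-box algorithm that only compares function values learns at most one bit per comparison. If the acceptable solutions make up a fraction $p$ of the search space, blind sampling takes about $1/p$ trials, while counting bits leaves room for about $\log(1/p)$. Pure adaptive search (Zabinsky and Smith [17]) attains the logarithm, but each of its iterations requires an exact sample from the set of all better points. We ask when plain mutation and selection attain it.

Jägersküpper [8] gave the first runtime analysis of an evolutionary algorithm in a continuous space. He considered the (1+1) Evolution Strategy ((1+1) ES) on functions that are monotone in the Euclidean distance from the optimum. With Gauss mutations, a 1/5-rule and a suitable initial step size, it needs $\Theta(tn)$ steps for $t=\mathrm{poly}(n)$ halvings of the distance. No adaptation of isotropic mutations is asymptotically faster. Later analyses cover a rule that adapts after every step [1], strongly convex functions [13] and smooth nonconvex functions [18]. These bounds concern $\mathbb R^n$ and grow at least linearly with $n$.

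Comparison-based search has also been studied in other spaces, with algorithms designed for the purpose. Karbasi, Ioannidis and Massoulié [9] search a metric space with a prior. Their cost is the entropy of the prior times a power of its doubling constant, which is typically exponential in the dimension. Ren, Roy and Ma [14] analyze gradient-type methods with comparison feedback on manifolds.

Note that $t$ halvings in $\mathbb R^n$ shrink the volume by the factor $2^{tn}$. Thus the runtime in [8] is of the order of the logarithm of a volume ratio. We show that this reading persists where volumes behave very differently from $r^n$: in thin feasible regions, in function spaces, and under negative curvature.

### The Scenario

The search space $M$ carries a metric $d$ and a measure $\mu$. Let $o\in M$ be the unknown optimum and $u(x):=d(x,o)$. As in [8], the objective function satisfies
$$u(x)<u(y)\ \Longrightarrow\ f(x)<f(y).$$

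**Definition 1.** We consider two settings.

**(P) Log-concave prior.** $M$ is a separable Hilbert space of finite or infinite dimension. The probability measure $\mu$ is not concentrated on a closed hyperplane, and $\mu((1-t)A+tA')\ge\mu(A)^{1-t}\mu(A')^t$ for open $A,A'$ and $0<t<1$. The starting point $x_0$ is drawn from $\mu$, and $o$ is arbitrary. In the *smooth case*, $M=\mathbb R^n$ and $d\mu=e^{-V}dx$ with $V$ smooth and convex.

**(C) Curved space.** $M$ is a complete connected Riemannian manifold of dimension $n\ge2$, and $\mu$ is its volume. For some $h\ge0$ and every $p\in M$,
$$\Delta d(\cdot,p)\le\frac{n-1}{d(\cdot,p)}+h\tag{1}$$
away from $p$ and its cut locus. The starting point $x_0$ is uniform on a ball of radius $R$ that contains $o$.

By the Laplacian comparison theorem [15], $\mathrm{Ric}\ge-(n-1)\kappa^2$ implies (1) with $h=(n-1)\kappa$.

**Definition 2.** Let $(X_t)$ be the $\mu$-symmetric diffusion with Dirichlet form $\int|\nabla\varphi|^2d\mu$. A *mutation of strength $s$* of the point $x$ returns $X_s$, where $X_0=x$.

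The generator of the diffusion is $L=\Delta$ in (C), and $L=\Delta-\nabla V\cdot\nabla$ in the smooth case of (P). It does not explode in either setting. For general log-concave $\mu$ it is constructed in [2]. In the following examples the mutation is explicit.

- In $\mathbb R^n$ with Lebesgue measure, it is the Gauss mutation with variance $2s$ per coordinate.
- For the uniform distribution on a box, it is the same Gauss mutation followed by mirroring at the faces, a common way to handle box constraints.
- For a centered Gaussian measure with independent coordinates of variance $a_i^2$, coordinate $i$ is multiplied by $e^{-s/a_i^2}$. Then Gaussian noise of variance $a_i^2(1-e^{-2s/a_i^2})$ is added.

Proposals that preserve a prior are familiar from sampling in function spaces [6].

We use the 1/5-rule in the stepwise form of Kern et al. [11], with a fixed factor $\alpha>1$. Starting with $x:=x_0$ and $s:=s_0>0$, the (1+1) ES repeats the following step.

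1. Generate $y$ by a mutation of strength $s$ of $x$.
2. If $f(y)\le f(x)$ (a *success*), set $x:=y$ and $s:=\alpha^4s$.
3. Otherwise (a *failure*), set $s:=s/\alpha$.

Let $x_k$ be the individual after $k$ steps. The runtime is $T_\varepsilon:=\min\{k\mid u(x_k)\le\varepsilon\}$. It counts $f$-evaluations, so the cost of sampling a mutation is not included.

### Results

In setting (P), let
$$H(\varepsilon):=\ln\frac1{\mu(B(o,\varepsilon))},\qquad \rho^2:=\int u^2\,d\mu .$$
Our main result, Theorem 2, is
$$\mathsf E[T_\varepsilon]=O\big(1+H(c\varepsilon)+|\ln(s_0/\rho^2)|\big),$$
with constants that depend on $\alpha$ alone. If $o$ is drawn from $\mu$, every comparison-based algorithm needs $\Omega(H(2\varepsilon))$ comparisons with constant probability (Theorem 1). So, for a suitable $s_0$, the (1+1) ES is optimal for every log-concave prior, up to constant factors in runtime and in accuracy. Corollary 1 gives an infinite-dimensional example where the bounds have the same order. This is consistent with the $\Omega(n)$ bound of [8], because mutations that preserve $\mu$ are not isotropic.

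In setting (C), with $s_0=R^2$, the expected runtime is $O(n\ln(R/\varepsilon)+hR)$ for $\varepsilon\le R/2$ (Theorem 3). In particular, the Euclidean bound holds on every complete manifold with $\mathrm{Ric}\ge0$, whatever its topology or injectivity radius. The bound is optimal on simply connected symmetric spaces of nonpositive curvature for $\varepsilon\le R/64$ (Corollary 2).

The approach of [8] estimates the success probability and the gain at every point. In (P), this breaks down. Consider a box with very many short sides, and a point whose short coordinates agree with those of $o$. A mutation spoils all these coordinates, so it is rarely accepted. We show instead that the algorithm cannot keep returning to such points. For this purpose, Section 2 bounds operator norms on $L^2(\mu)$ in place of probabilities. Section 3 multiplies these bounds along a run and sums over all runs.

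### Notions and Notations

$B(r):=B(o,r)$ is the closed ball around $o$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and for the corresponding operator norm. A function also denotes the operator of multiplication by it.

The operators $P_sg(x):=\mathsf E_x[g(X_s)]$ are self-adjoint contractions. The spectral theorem gives
$$\|\nabla P_sg\|\le\|g\|/\sqrt s,\qquad \|P_{ps}g\|\le\|g\|^{1-p}\|P_sg\|^p\quad(0<p<1).\tag{2}$$
Constants in $O$, $\Omega$ and $\Theta$ depend only on $\alpha$, unless stated otherwise.

## 2 One-Step Behavior

In this section we are in (C) or in the smooth case of (P). We have $|\nabla u|=1$ almost everywhere, so spheres around $o$ are null sets. Hence, almost surely, a step is a success if and only if $u(y)\le u(x)$.

Let $\delta\le1/4$ be a power of 2. It will be chosen sufficiently small, depending only on $\alpha$. For a radius $r$, define the shells
$$S:=\{r/2<u\le r\},\qquad S^+:=\{r/4<u<2r\},$$
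and the rate
$$\Lambda:=\frac{4(n-1)}r+h\ \text{ in (C)},\qquad \Lambda:=\frac4r\Big(1+\ln\frac{\mu(B(2r))}{\mu(B(\delta r/4))}\Big)\ \text{ in (P)}.$$
In both settings $\Lambda\ge1/r$. The appropriate strength and gain at radius $r$ will be
$$s^*:=(\delta/\Lambda)^2,\qquad w:=\delta^2/\Lambda .$$

The function $Lu$ is the rate at which mutation drifts away from $o$. In (C) it is at most $\Lambda$ on $S^+$. In (P) it can be much larger at individual points, but it is bounded in an averaged sense.

**Lemma 1.** *Every Lipschitz function $\varphi$ that vanishes outside $S^+$ satisfies*
$$-\int\nabla(\varphi^2)\cdot\nabla u\,d\mu\ \le\ \Lambda\|\varphi\|^2+2\delta\|\varphi\|\,\|\nabla\varphi\|.\tag{3}$$

*Proof.* In (C), an upper bound on $\Delta u$ away from the cut locus also holds in the weak sense [15, §I.1]. This gives (3) even without the last term.

In (P), assume $o=0$. Put $b:=\delta r/4$ and $N:=\ln(\mu(B(2r))/\mu(B(b)))$. Let $\psi\ge0$ be Lipschitz and vanish outside $B(2r)$. For $0<t<1$ define
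$$\psi_t(z):=\max_{|v|\le b}\psi\Big(\frac{z-tv}{1-t}\Big).$$
For $a>0$ we have $\{\psi_t>a\}=(1-t)\{\psi>a\}+tB(b)$. By log-concavity,
$$\mu\{\psi_t>a\}\ge\mu\{\psi>a\}^{1-t}\mu(B(b))^t\ge e^{-Nt}\mu\{\psi>a\}.$$
Integration over $a$ gives $\int\psi_t\,d\mu\ge e^{-Nt}\int\psi\,d\mu$.

Wherever $\psi$ is differentiable, $\psi_t(z)=\psi(z)+t(z\cdot\nabla\psi+b|\nabla\psi|)+o(t)$. Moreover, $|\psi_t-\psi|/t$ is uniformly bounded for small $t$. Dominated convergence yields
$$-\int z\cdot\nabla\psi\,d\mu\le N\int\psi\,d\mu+b\int|\nabla\psi|\,d\mu .$$

Now take $\psi:=\varphi^2/u$. Then $z\cdot\nabla\psi=\nabla u\cdot\nabla(\varphi^2)-\varphi^2/u$ and $|\nabla\psi|\le2|\varphi||\nabla\varphi|/u+\varphi^2/u^2$. So the left side of (3) is at most
$$\int\Big(N-1+\frac bu\Big)\frac{\varphi^2}u\,d\mu+2\int\frac bu\,|\varphi||\nabla\varphi|\,d\mu .$$
On $S^+$ we have $1/u\le4/r$ and $b/u\le\delta$. The claim follows by Cauchy–Schwarz. □

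Call a success *short* if parent $x$ and mutant $y$ both lie in $S$ and $u(x)-u(y)\le w$. Let $K_s$ be the operator obtained by restricting the kernel of $P_s$ to short successes. It has small norm unless the strength is too small.

**Lemma 2.** *If $s\ge\alpha^{-4}s^*$, then $\|K_s\|\le12\alpha\sqrt\delta$.*

*Proof.* Consider a layer $W:=\{a<u\le a+w\}$ with $r/2\le a\le r$. Let $\varphi:=P_sg$ with $\|g\|=1$. This function is smooth.

Let $\chi$ be the piecewise linear function that rises from 0 to 1 on $[r/4,r/2]$, equals 1 on $[r/2,a]$, falls to 0 on $[a,a+2w]$, and vanishes elsewhere. Then $|\chi'|\le2/w$. Furthermore, $-(\chi^2)'\ge1/(2w)$ on $(a,a+w)$, and $-(\chi^2)'\ge-8/r$ elsewhere. Applying (3) to $\chi(u)\varphi$ and using (2), we get
$$\frac1{2w}\int_W\varphi^2d\mu-\frac8r-\frac2{\sqrt s}\ \le\ \Lambda+2\delta\Big(\frac2w+\frac1{\sqrt s}\Big).$$
Hence
$$\|1_WP_s\|^2\le18w\Lambda+8w/\sqrt s+8\delta\le34\alpha^2\delta .$$

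Cover $S$ by consecutive disjoint layers $W_i$ of this kind. A short success leads from $W_i$ to $W_i\cup W_{i-1}$. For $g,g'\ge0$ we obtain
$$\langle g',K_sg\rangle\le\sum_i\|1_{W_i}g'\|\,\|1_{W_i}P_s\|\,\big(\|1_{W_i}g\|+\|1_{W_{i-1}}g\|\big)\le2\sqrt{34\alpha^2\delta}\,\|g'\|\|g\|.\qquad□$$

We turn to failures. For a nonnegative functional $Z$ of the path up to time $t$, let $[Z]_t$ be the norm of the operator that maps $g$ to $x\mapsto\mathsf E_x[Z\,g(X_t)]$. We identify events with their indicators. The quantity $[Z]_t$ is monotone and subadditive in $Z$. By the Markov property, it does not increase with $t$.

The next lemma passes from an event of small norm to the set of points at which that event is likely.

**Lemma 3.** *In the smooth case of (P), let $Z$ be an event determined by time $t$. If $\mathsf P_x\{Z\}\ge\eta$ for all $x$ in a set $E$, then $\|1_EP_{3t}\|\le[Z]_t/\eta^2$.*

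*Proof.* By positivity and density, it suffices to test functions $g$ that are the sum of a positive constant and a nonnegative smooth function of compact support. Put $F:=(P_{2t}(g^2))^{1/2}$, so that $\|F\|=\|g\|$. We claim that
$$P_t(1/F)\le1/P_{3t}g.\tag{4}$$

This is a case of local reverse hypercontractivity (cf. [3]), and we recall the argument. Since $V$ is convex, the local logarithmic Sobolev inequality [4, Thm. 5.5.2] holds for positive $\psi$:
$$\mathrm{Ent}_a(\psi):=P_a(\psi\ln\psi)-P_a\psi\,\ln P_a\psi\le a\,P_a(|\nabla\psi|^2/\psi).$$
For $a\in[t,3t]$ let $G:=P_{3t-a}(g^2)$, $q:=1-3t/(2a)$, and $\Psi(a):=(P_a(G^q))^{1/q}$. The function $\Psi$ extends continuously through $q=0$. For $q\ne0$, using $q'=(1-q)/a$, we find
$$P_a(G^q)\,(\ln\Psi)'=(1-q)\Big(\frac{\mathrm{Ent}_a(G^q)}{aq^2}-P_a\big(G^{q-2}|\nabla G|^2\big)\Big)\le0 .$$
Thus $\Psi(t)\ge\Psi(3t)$, which is (4).

For $x\in E$, Cauchy–Schwarz and (4) give
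$$\eta^2\le\mathsf E_x[Z\,F(X_t)]\;\mathsf E_x[1/F(X_t)]\le\frac{\mathsf E_x[Z\,F(X_t)]}{P_{3t}g(x)} .$$
Multiply by $P_{3t}g(x)$ and take norms. □

Let $q_s(x):=\mathsf P_x\{u(X_s)>u(x)\}$ be the failure probability. After a success with strength $s$, consecutive failures use the strengths $\alpha^4s,\alpha^3s,\alpha^2s,\dots$

**Lemma 4.** *Let $\delta$ be sufficiently small, and let $s_1,\dots,s_m\le s^*$ be distinct members of the sequence $\alpha^4s,\alpha^3s,\dots$ Then*
$$\|1_S\,q_{s_1}\cdots q_{s_m}P_s\|\le0.51^m .$$
*In (C), even $q_{s'}\le0.51$ holds on $S$ for every $s'\le s^*$.*

*Proof for (C).* By Kendall's theorem [10], there is a standard real Brownian motion $\beta$ such that
$$u(X_t)-\sqrt2\,\beta_t-\int_0^t\Delta u(X_a)\,da$$
is non-increasing in $t$. Here $\Delta u$ is taken to be 0 on the cut locus.

Let $x\in S$, and let $O$ be the event that $\sqrt2\beta$ oscillates by at least $r/8$ on $[0,s']$. Since $s'\le\delta^2r^2$, its probability tends to 0 with $\delta$. Also $\Lambda s'\le\delta^2r\le r/8$. Outside $O$, therefore, $u$ rises by less than $r/4$ during any time interval spent in $S^+$. So it climbs neither from $r$ to $2r$ nor from $r/4$ to $r/2$.

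A failing path outside $O$ thus stays in $S^+$ and satisfies $\sqrt2\beta_{s'}>-\Lambda s'\ge-\delta\sqrt{s'}$. Hence $q_{s'}(x)\le1/2+\delta+\mathsf P\{O\}\le0.51$.

*Proof for (P).* Let $\eta:=0.002$, and let $\tau$ be the exit time from $S^+$. For $X_0\in S$ and $t<\tau$, Itô's formula gives
$$u(X_t)-u(X_0)=\sqrt2\beta_t+A_t,\qquad A_t:=\int_0^tLu(X_a)\,da,$$
with a standard Brownian motion $\beta$. Define the events
$$G_i:=\{\tau\le s_i\}\cup\{\tau>s_i,\ A_{s_i}>\eta\sqrt{s_i}\}$$
and the exceptional sets $E_i:=\{x\in S\mid\mathsf P_x\{G_i\}\ge2\eta\}$. On $S$ we have
$$q_{s_i}(x)\le1/2+\eta+\mathsf P_x\{G_i\}\le0.506+1_{E_i}(x).$$
For nonempty $I\subseteq\{1,\dots,m\}$, put $E_I:=\bigcap_{i\in I}E_i$. We will show that
$$\|1_{E_I}P_s\|\le0.004^{|I|}.\tag{5}$$
The lemma then follows by expanding $\prod_i(0.506+1_{E_i})$. We first bound the two kinds of events that make up $G_i$.

*Early exit.* We use the forward–backward decomposition of Lyons and Zheng [12]. Let $v$ be smooth and 1-Lipschitz, with $v=u$ on $S^+$. Run the diffusion on $[0,a]$ with $X_0\sim\mu$, and put
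$$Y_t:=v(X_t)-v(X_0)-\int_0^tLv(X_{t'})\,dt' .$$
Let $\hat Y$ be the same martingale for the reversed path, which has the same law. Then
$$2(v(X_t)-v(X_0))=Y_t-(\hat Y_a-\hat Y_{a-t}).$$
If $X_0\in S$ and $\tau\le a$, the left side reaches $r/2$ in absolute value. So $\max|Y|\ge r/6$ or $\max|\hat Y|\ge r/6$.

Both martingales have quadratic variation at most $2a$. Hence the first event has probability at most $2e^{-r^2/(144a)}$ given $X_0$, and so has the second given $X_a$. For each of the two events, apply Cauchy–Schwarz to $\mathsf E[g'(X_0)\,1_{\text{event}}\,g(X_a)]$, grouping the indicator with the corresponding endpoint. This gives
$$[X_0\in S,\ \tau\le a]_a\le3e^{-r^2/(288a)}.\tag{6}$$

*Large drift.* Let $\theta\ge0$, and let $\varphi$ be smooth with compact support in $S^+$ and $\|\varphi\|=1$. Integration by parts and Lemma 1 give
$$\theta\int\varphi^2Lu\,d\mu-\|\nabla\varphi\|^2\le\theta\Lambda+2\theta\delta\|\nabla\varphi\|-\|\nabla\varphi\|^2\le\theta\Lambda+\theta^2\delta^2 .$$
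This bounds the spectrum of $L+\theta\,Lu$ on $S^+$ with Dirichlet boundary conditions. By the Feynman–Kac formula,
$$\big[1_{\{\tau>a\}}e^{\theta A_a}\big]_a\le e^{a(\theta\Lambda+\theta^2\delta^2)}.\tag{7}$$

Let $I'$ be a set of $k$ indices and $a:=\max_{i\in I'}s_i$. Consider the step function
$$\theta(t):=\frac1\delta\sum_{i\in I'}\frac{1_{\{t\le s_i\}}}{\sqrt{s_i}} .$$
Since $s_i\le s^*$, we have $\Lambda\int\theta\,dt\le k$. Since the $s_i$ are distinct members of a geometric sequence,
$$\delta^2\int\theta^2dt=\sum_{i,j\in I'}\frac{\min(s_i,s_j)}{\sqrt{s_is_j}}\le C_\alpha k,\qquad C_\alpha:=\frac2{1-\alpha^{-1/2}} .$$
If $A_{s_i}>\eta\sqrt{s_i}$ for all $i\in I'$, then $\int_0^a\theta\,dA>\eta k/\delta$. Apply (7) on each interval where $\theta$ is constant, and use the Markov property. We obtain
$$\big[\tau>a,\ A_{s_i}>\eta\sqrt{s_i}\text{ for all }i\in I'\big]_a\le e^{-(\eta/\delta-1-C_\alpha)k}.\tag{8}$$

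*Proof of (5).* Put $t:=\max_{i\in I}s_i$. Let $Z$ be the event that $X_0\in S$ and at least $\eta|I|$ of the events $G_i$, $i\in I$, occur. For $x\in E_I$ their expected number is at least $2\eta|I|$, so $\mathsf P_x\{Z\}\ge\eta$.

On $Z$, one of the two alternatives in the definition of $G_i$ holds for at least $k:=\lceil\eta|I|/2\rceil$ indices. If it is the first, $\tau$ is at most the $k$-th largest $s_i$ with $i\in I$, which is at most $\alpha^{1-k}\delta^2r^2$. If it is the second, the event in (8) occurs for one of at most $2^{|I|}$ sets $I'$. By (6) and (8),
$$[Z]_t\le3\exp\Big(-\frac{\alpha^{k-1}}{288\,\delta^2}\Big)+2^{|I|}e^{-(\eta/\delta-1-C_\alpha)k}.$$
We have $\alpha^{k-1}\ge\min(1,\alpha-1)\,k$ and $k\ge\eta|I|/2$. So for any given $\zeta>0$, a sufficiently small $\delta$ ensures $[Z]_t\le\zeta^{|I|}$ for all nonempty $I$. Lemma 3 then gives $\|1_{E_I}P_{3t}\|\le\zeta^{|I|}/\eta^2$.

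Finally, $s\ge3tp$ for $p:=1/(3\alpha^4)$. Taking adjoints and using (2), we get $\|1_{E_I}P_s\|\le(\zeta^{|I|}/\eta^2)^p$. The choice $\zeta:=\eta^2\,0.004^{1/p}$ yields (5). □

From now on, $\delta$ is fixed such that Lemma 4 holds and $(12\alpha\sqrt\delta)^{1/50}\le10^{-3}$.

## 3 Multi-Step Behavior and Expected Runtime

We begin with the lower bound. A *comparison-based algorithm* asks questions of the form "$f(x)\le f(y)$?". It may choose them in any way from the previous answers, its random bits, and its knowledge of $M$ and the prior. The following counting argument is standard (cf. Teytaud and Gelly [16]).

**Theorem 1.** *Let $o$ be drawn from a probability measure $\nu$ on $M$. For a comparison-based algorithm, let $T$ be the index of the first question that involves a point of $B(o,\varepsilon)$. Then, for every $a>0$,*
$$\mathsf P\Big\{T\ln4\le\ln\frac1{\nu(B(o,2\varepsilon))}-a\Big\}\le e^{-a}.$$

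*Proof.* Fix the random bits. At most $2^m$ points $z$ can occur in the $m$-th question. Suppose some $o\in B(z,\varepsilon)$ satisfies $\nu(B(o,2\varepsilon))\le4^{-m}e^{-a}$. Then $\nu(B(z,\varepsilon))\le4^{-m}e^{-a}$ as well. So the event has probability at most $\sum_{m\ge1}2^m4^{-m}e^{-a}=e^{-a}$. □

For the upper bounds, let $R'>\varepsilon$ and $J:=\lceil\log_2(R'/\varepsilon)\rceil$. For $0\le j<J$, put $r_j:=2^{-j}R'$. Write $S_j,\Lambda_j,s_j^*,w_j$ for the quantities of Section 2 at radius $r_j$, and put $N_j:=r_j\Lambda_j\ge1$. Let $g_0$ be the density of $x_0$ with respect to $\mu$, and $D:=\|g_0\|\,\mu(B(R'))^{1/2}$.

**Lemma 5.** *In (C) and in the smooth case of (P), for every $k$,*
$$\mathsf P\{u(x_0)\le R',\ T_\varepsilon>k\}\le D\cdot0.99^k\cdot\exp\Big(O\Big(\sum_jN_j+|\ln(s_0/R'^2)|\Big)\Big).$$

*Proof.* On the event in question, $x_0,\dots,x_k$ all lie in the shells $S_j$. The strength is always $\alpha^\ell s_0$ for an integer *level* $\ell$. Let $\ell_j$ be the largest level whose strength is at most $s_j^*$. A step in state $(j,\ell)$ has one of the following types:

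- a failure;
- a short success;
- a *long* success, which stays in $S_j$ and gains more than $w_j$;
- a *move* to the shell $S_{j'}$, for some $j'>j$.

A *record* consists of an initial shell and a sequence of $k$ types. It determines the state in every step.

*The probability of a record.* Give a failure the weight $0.52$ if $\ell\le\ell_j$. Give a short success the weight $10^{-3}$ if $\ell>\ell_j-4$. All other steps have weight 1. We claim that the probability of a record is at most $D$ times the product of its weights.

To see this, follow the density of the current individual on the event that the run has agreed with the record so far. A failure with strength $s$ multiplies this density by $q_s$. By the symmetry of $P_s$, a success that ends in $S_{j'}$ maps a density $g$ to at most $1_{S_{j'}}P_sg$. A short success applies the adjoint of $K_s$.

Group each success with the failures that directly follow it, and suppose $m$ of these have weight $0.52$. By Lemma 4, the group multiplies the norm of the density by at most $0.51^m$. If the success has weight $10^{-3}$, its strength exceeds $\alpha^{-4}s_j^*$, so Lemma 2 applies too. The factor is then at most
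$$\min\{12\alpha\sqrt\delta,\ 0.51^m\}\le(12\alpha\sqrt\delta)^{1/50}\,0.51^{49m/50}\le10^{-3}\cdot0.52^m .$$
Lemma 4 also covers the failures before the first success. In (C) it holds pointwise, and in (P) we have $g_0=1=P_{s_0}1$. The final density is supported in $B(R')$, so Cauchy–Schwarz proves the claim.

*The sum over all records.* Let $z:=3/2$ and $\Phi(j,\ell):=z^{|\ell-\ell_j|}$. Give a long success the *discount* $10^{-3}$, and give a move from $S_j$ to $S_{j'}$ the discount $10^{-3(j'-j)}z^{-|\ell_j-\ell_{j'}|}$. All other steps have discount 1. For a fixed state, consider
$$\sum_{\text{types}}\text{weight}\cdot\text{discount}\cdot\frac{\Phi(\text{next state})}{\Phi(\text{state})}.$$
Long successes and moves contribute at most $z^4(10^{-3}+1/999)<0.011$. Failures and short successes contribute at most

- $0.52z+z^{-4}<0.978$ if $\ell\le\ell_j-4$,
- $0.52z+10^{-3}z^4<0.79$ if $\ell_j-4<\ell\le\ell_j$,
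- $z^{-1}+10^{-3}z^4<0.68$ if $\ell>\ell_j$.

The sum is therefore less than $0.99$ in every state. Since $\Phi\ge1$, induction on $k$ gives
$$\sum_{\text{records}}\ \prod_{\text{steps}}\text{weight}\cdot\text{discount}\ \le\ 0.99^k\sum_jz^{|\ell_j|}.\tag{9}$$

*Removing the discounts.* A record that can occur has at most $r_j/w_j=N_j/\delta^2$ long successes in $S_j$. It visits the shells in increasing order of $j$, and $J\le\sum_jN_j$. Moreover,
$$\ell_j=\Big\lfloor\log_\alpha\frac{\delta^2r_j^2}{N_j^2s_0}\Big\rfloor,$$
so $\sum_j|\ell_j-\ell_{j+1}|=O(\sum_jN_j)$. Hence the product of the discounts of such a record is at least $\exp(-O(\sum_jN_j))$.

The same formula shows that every $|\ell_j|$ is $O(\sum_iN_i+|\ln(s_0/R'^2)|)$. The lemma now follows from (9). □

**Theorem 2.** *There are constants $c,C>0$, depending only on $\alpha$, with the following property. In setting (P), let $o\in M$, $\varepsilon>0$ and $s_0>0$ be arbitrary, and put*
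$$Q:=1+H(c\varepsilon)+|\ln(s_0/\rho^2)|.$$
*Then $\mathsf P\{T_\varepsilon>k\}\le e^{CQ-k/C}$ for all $k$. In particular, $\mathsf E[T_\varepsilon]=O(Q)$.*

*Proof. The smooth case.* Here $D\le1$ and $N_j=4(1+H(\delta r_j/4)-H(2r_j))$. Since $\delta$ is a power of 2 and $r_j>\varepsilon$, the sum telescopes:
$$\sum_jN_j\le4J+4\log_2(8/\delta)\,H(\delta\varepsilon/4).$$
The inequality of Carbery and Wright [5, Thm. 8], applied to the quadratic polynomial $u^2$, gives $\mu(B(\varepsilon))\le C_0\varepsilon/\rho$ with an absolute constant $C_0$. Hence $\ln(\rho/\varepsilon)\le H(\varepsilon)+O(1)$.

Choose $R':=\rho e^{\gamma k}$ for a constant $\gamma>0$. By Markov's inequality, $\mathsf P\{u(x_0)>R'\}\le e^{-2\gamma k}$. If $R'\le\varepsilon$, this already bounds $\mathsf P\{T_\varepsilon>k\}$. Otherwise $J=O(1+H(\varepsilon)+\gamma k)$, and Lemma 5 gives, with $c=\delta/4$,
$$\mathsf P\{T_\varepsilon>k\}\le e^{-2\gamma k}+0.99^k\,e^{O(Q+\gamma k)}.$$
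A sufficiently small $\gamma$ proves the claim.

*The general case.* We use two results of Ambrosio, Savaré and Zambotti [2].

- For $x\in\operatorname{supp}\mu$ and $s>0$, the law of $X_s$ given $X_0=x$ is absolutely continuous with respect to $\mu$.
- Let $\mu_m$ be log-concave measures, non-degenerate on increasing subspaces with dense union, that converge weakly to $\mu$. If points of $\operatorname{supp}\mu_m$ converge to $x\in\operatorname{supp}\mu$, then the corresponding laws of $X_s$ converge weakly.

Let $\pi_m$ be the orthogonal projections onto increasing finite-dimensional subspaces with dense union. Let $\mu_m$ be the law of $\pi_mX+\xi_m$. Here $X\sim\mu$, and $\xi_m$ is an independent centered isotropic Gaussian vector in $\pi_mM$ with $\mathsf E|\xi_m|^2=1/m$. Then $\mu_m\to\mu$ weakly, and each $\mu_m$ belongs to the smooth case.

On $\pi_mM$, comparing distances from $o$ is the same as comparing distances from $\pi_mo$. We apply the smooth case with optimum $\pi_mo$ and accuracy $\varepsilon/2$. Its parameter $\rho_m$ tends to $\rho$, which is finite because log-concave measures have all moments. Furthermore,
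$$\liminf_m\mu_m(B(\pi_mo,\delta\varepsilon/8))\ge\mu(B(\delta\varepsilon/16)).$$

Next, spheres around $o$ are $\mu$-null. Indeed, $r\mapsto\mu(B(r))$ is log-concave, hence continuous for $r>d(o,\operatorname{supp}\mu)$. The sphere of radius $d(o,\operatorname{supp}\mu)$ meets the convex support in at most one point, and $\mu$ has no atoms. By the first cited result, the run for $\mu$ almost surely has no ties.

Selection is continuous away from ties. By the second cited result and induction on $k$, the pair of individual and strength after $k$ steps converges in law as $m\to\infty$. The set $\{u>\varepsilon\}$ is open, and for large $m$ it is disjoint from $B(\pi_mo,\varepsilon/2)$. So the tail bound passes to the limit, with $c=\delta/16$. □

If $H(c\varepsilon)=O(H(2\varepsilon))$, Theorems 1 and 2 determine the order of the runtime. In the next example, the algorithm uses ordinary Gauss mutations with mirroring and one common step size for all coordinates.

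**Corollary 1.** *Fix $p>1/2$. Let $\mu$ be the uniform product measure on $\prod_{i\ge1}[0,i^{-p}]\subset\ell^2$, and let $s_0=1$. As $\varepsilon\to0$,*
$$\mathsf E[T_\varepsilon]=O\big(\varepsilon^{-2/(2p-1)}\big)$$
*for every $o$ in this box. For $o\sim\mu$, every comparison-based algorithm needs $\Omega(\varepsilon^{-2/(2p-1)})$ comparisons in expectation. The constants also depend on $p$.*

*Proof.* We have $\rho=\Theta(1)$. Restrict each of the first $m$ coordinates to an interval of length $m^{-p}$ that contains $o_i$. This gives a sub-box of diameter $O(m^{1/2-p})$ and measure $(m!/m^m)^p\ge e^{-pm}$.

Conversely, project onto the first $m$ coordinates. An $m$-dimensional ball of radius $\varepsilon$ has volume at most $(5\varepsilon/\sqrt m)^m$, so $\mu(B(\varepsilon))\le(5\varepsilon m^{p-1/2})^m$.

Together these estimates give $H(\varepsilon)=\Theta(\varepsilon^{-2/(2p-1)})$. Apply Theorems 1 and 2. □

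**Theorem 3.** *In setting (C), for $\varepsilon\le R/2$,*
$$\mathsf E[T_\varepsilon]=O\big(n\ln(R/\varepsilon)+hR+|\ln(s_0/R^2)|\big).$$

*Proof.* Let $B(p,R)$ be the initial ball and $R':=2R$, so that $u(x_0)\le R'$. Then $N_j=4(n-1)+hr_j$, and $\sum_jN_j=O(n\ln(R/\varepsilon)+hR)$.

By (1), the volume density in polar coordinates around $p$, divided by $t^{n-1}e^{ht}$, is non-increasing in the radius $t$. Hence
$$D^2\le\frac{\mu(B(p,3R))}{\mu(B(p,R))}\le3^ne^{2hR}.$$
Sum the tail bound of Lemma 5, capped at 1, over $k$. □

Now let $M$ be a simply connected symmetric space of nonpositive curvature. We recall some standard facts [7]. The Jacobian of the exponential map at a tangent vector $v$ is
$$\prod_{i=1}^n\frac{\sinh\lambda_i(v)}{\lambda_i(v)},$$
where the $\lambda_i(v)$ are the singular values of $\operatorname{ad}v$ on the tangent space. Since $\operatorname{ad}v$ is linear in $v$, the sum $\sigma(v):=\sum_i\lambda_i(v)$ is a seminorm. The inequality $\lambda\coth(\lambda t)\le1/t+\lambda$ shows that (1) holds with $h:=\max_{|v|=1}\sigma(v)$.

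**Corollary 2.** *On such a space, in setting (C) with $s_0=R^2$ and $\varepsilon\le R/64$,*
$$\mathsf E[T_\varepsilon]=O\big(n\ln(R/\varepsilon)+hR\big)=O\Big(\ln\frac{\mu(B(R))}{\mu(B(2\varepsilon))}\Big).$$
*If $o$ is uniform on the initial ball, every comparison-based algorithm needs this order of comparisons in expectation.*

*Proof.* Let $v_0$ be a unit vector with $\sigma(v_0)=h$. A subgradient of $\sigma$ at $v_0$ has norm at most $h$ and inner product $h$ with $v_0$, so it equals $hv_0$. Thus $\sigma(v)\ge h\langle v,v_0\rangle$ for all $v$.

We have $\frac12e^{\lambda/2}\le\sinh\lambda/\lambda\le e^\lambda$. Let $\omega_n$ be the volume of the Euclidean unit ball. Integrating the Jacobian over the tangent ball of radius $R/4$ around $\frac34Rv_0$ gives $\mu(B(R))\ge8^{-n}e^{hR/4}\omega_nR^n$. Also $\mu(B(2\varepsilon))\le e^{2h\varepsilon}\omega_n(2\varepsilon)^n$. Hence
$$\ln\frac{\mu(B(R))}{\mu(B(2\varepsilon))}\ge n\ln\frac R{16\varepsilon}+h\Big(\frac R4-2\varepsilon\Big)\ge\frac n3\ln\frac R\varepsilon+\frac{hR}5 .$$
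The volume of a ball does not depend on its center. So Theorems 1 and 3 prove both claims. □

For hyperbolic space $h=n-1$, and the optimal runtime is $\Theta(nR+n\ln(R/\varepsilon))$. For positive definite $m\times m$ matrices, $m\ge2$, with the affine-invariant metric, $h=\sqrt{(m^3-m)/12}$. The optimal runtime there is $\Theta(m^{3/2}R+m^2\ln(R/\varepsilon))$.

## 4 Conclusion

On distance functions, the (1+1) ES with heat-kernel mutations meets the counting bound for comparison-based search in two large families of spaces. One consists of all log-concave priors, where a constant factor in accuracy is conceded. The other consists of the simply connected symmetric spaces of nonpositive curvature. The algorithm stores one point and one number, and its 1/5-rule is told neither the dimension nor the volume growth.

The constants in our proofs are far from practical values. The curvature results concern Brownian mutations and do not cover a single geodesic step in a random direction. We also leave open whether the dimension-free bound holds on all manifolds with $\mathrm{Ric}\ge0$. The obstacle is Lemma 1. Its proof for (P) uses that all shortest paths from a point to a small ball around $o$ start in nearly the same direction, and this fails near the cut locus.
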